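\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Mand}{M^{\wedge\mathrm{lamp}}}
\newcommand{\Meq}{M^{\neg\oplus\mathrm{lamp}}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\nc}{\mathrm{nc}}
\newcommand{\causes}{\rightsquigarrow}
\newcommand{\done}{\hfill$\square$}

\title{A Short Proof that Nested Causal Statements\\ Are More Expressive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal relationship can have causes of its own: one switch may control a lamp only because another has been left on. Soloviev and Halpern proposed such nested statements as a way to express security properties in the Halpern-Pearl (HP) framework. Their main theorem says that two particular models agree on every non-circular causal formula without nesting, yet disagree on a nested one. We give a short, self-contained proof. For the first half, we replace their case analysis of causes and effects by the exchange of one intervention for another. For the second, we give a nested statement that reads off the single entry in which the models' equations differ. This also repairs the original argument, whose distinguishing formula, under the definitions as stated, has the same truth value in both models.
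\end{abstract}

\section{Introduction}

When we call one event a cause of another, we make a claim about situations that never arose. A language of causal statements therefore lets us describe how a system would respond to outside interference. It need not let us describe every such response, and two quite different systems may satisfy exactly the same statements.

This matters in security, where we often need to know who controls a causal relationship. It may be acceptable for a secret to influence a public announcement, for instance, but not for an attacker to decide whether it does. This is the idea of \emph{robust declassification} \citep{ZM01}. \citet{SH21} express such properties by \emph{nested} causal statements, whose effects are themselves about causation, and interpret them in the Halpern-Pearl (HP) framework \citep{HP05,Hal15}. The causal account of security is also developed in Soloviev's thesis \citep{Sol21}, and it is among the motivations for the more general definition of causality of \citet{HP25}.

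To see what nesting can add, imagine two rooms, each with two switches and a lamp. In the first room, the lamp is lit when both switches are on. In the second, it is lit when the switches agree. At present, everything is on in both rooms. In the first room, whoever holds a switch can take away the other person's control of the lamp; in the second, nobody can. The main theorem of \citet[Theorem~3.3]{SH21} says that causal statements can tell the rooms apart with nesting but not without it, provided that a cause and its effect never mention the same variable.

The only earlier proof that we know is theirs.\footnote{All our comparisons are with the arXiv paper. We have not checked the treatment in the thesis.} For statements without nesting, it first asks whether the effect mentions the lamp. If so, it goes through five forms of the cause, the last of which needs a separate argument about minimality. We look at interventions instead. Only one intervention has different outcomes in the two rooms, and it can always be exchanged for one that does not. We never have to decide which statements are true or which causes are minimal. The underlying facts, that moving one switch acts alike in both rooms and that a cause naming both switches leaves only the lamp for the effect, already appear in their cases.

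For the nested statement, we keep their idea of placing a claim about the second switch inside a claim about the first. Their formula, however, does not separate the rooms, because the HP definition allows the lamp to be held fixed (see Section~\ref{sec:frozen}). We use a variant: ``because the first switch is on, the lamp is either lit, or dark on account of the second switch''. Holding the lamp fixed cannot falsify either of the two effects here. Both levels of causation then reduce to flipping a switch, and one calculation handles both rooms.

\section{Review of causal models and actual causes}

We begin with the definitions. All our models have just one context (setting of the exogenous variables), so we leave it out of the notation.

\begin{definition}
A \emph{causal model} $M$ has finitely many variables, each with a finite range and a \emph{structural equation} giving its value as a function of the others. The dependencies are required to be acyclic, so the equations have a unique solution. We write $M\vDash X=x$ if $X$ has value $x$ in that solution, and interpret Boolean connectives as usual. An \emph{intervention} $I=(\vec X\gets\vec x)$ assigns values to some of the variables. The model $M_I$ is obtained by replacing their equations with those constants. \done
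\end{definition}

Like Soloviev and Halpern, we use the \emph{modified} HP definition of causality \citep{Hal15}. It helps to name the interventions that it considers. An \emph{$\vec X$-test} in $M$ is an intervention
\[
(\vec X\gets\vec x\,',\ \vec W\gets\vec w),
\]
where $\vec x\,'$ is any setting of $\vec X$, the set $\vec W$ is disjoint from $\vec X$, and $M\vDash\vec W=\vec w$. The test \emph{freezes} the variables in $\vec W$. Either set may be empty. A test that assigns only values that the variables already have, as every $\varnothing$-test does, changes no value at all, since the old solution still solves the equations. We say that $I$ \emph{falsifies} $\varphi$ in $M$ if $M_I\vDash\neg\varphi$.

\begin{definition}\label{def:cause}
We write $M\vDash(\vec X=\vec x)\causes\varphi$, and call $\vec X=\vec x$ an \emph{actual cause} of $\varphi$, when the following conditions hold.
\begin{description}
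\item[AC1.] Both $\vec X=\vec x$ and $\varphi$ are true in $M$.
\item[AC2.] Some $\vec X$-test falsifies $\varphi$ in $M$.
\item[AC3.] AC2 fails for every strict subset of $\vec X$. \done
\end{description}
\end{definition}

One might also require $\vec x\,'$ to differ from $\vec x$, or ignore the empty subset in AC3. The appendix checks that these choices do not affect the theorem.

\section{The power of nested statements}

Definition~\ref{def:cause} applies recursively when $\varphi$ itself contains $\causes$. This gives meaning to the following languages of \citet{SH21}.

\begin{definition}
A \emph{simple} formula is built from atoms $X=x$ by Boolean connectives. The language $\LC_\infty$ is built from atoms by Boolean connectives and the operation taking $\varphi$ to $(\vec X=\vec x)\causes\varphi$. In its sublanguage $\LC_1$, this operation is applied only to simple $\varphi$. A formula is \emph{non-circular} if, in each of its subformulae $(\vec X=\vec x)\causes\varphi$, no variable of $\vec X$ occurs in $\varphi$. The non-circular formulae of the two languages form $\LC_\infty^{\nc}$ and $\LC_1^{\nc}$. \done
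\end{definition}

Next come their two models. We write $A$ and $B$ for the switches, $L$ for the lamp, and $1$ and $0$ for on and off.

\begin{example}
The models $\Mand$ and $\Meq$ have variables $A$, $B$ and $L$, each with range $\{0,1\}$. In both, the switches have the constant equations $A=1$ and $B=1$. The equations for the lamp are as follows:
\[
\begin{array}{cc|cc}
A & B & L\text{ in }\Mand & L\text{ in }\Meq\\ \hline
1&1&1&1\\
1&0&0&0\\
0&1&0&0\\
0&0&0&1
\end{array}
\]
Thus every variable has value $1$ in both models. \done
\end{example}

The models differ only in the last row of the table. We show that a non-circular formula needs nesting to read that row.

\begin{theorem}[Soloviev and Halpern]\label{thm:main}
The models $\Mand$ and $\Meq$ satisfy the same formulae of $\LC_1^{\nc}$. On the other hand, some nested causal statement $\psi\in\LC_\infty^{\nc}$ has $\Mand\vDash\psi$ and $\Meq\vDash\neg\psi$.
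\end{theorem}

\begin{proof}
The models have the same solution, so they agree on simple formulae and have the same tests. In particular, they agree on AC1 for simple effects. Since AC3 is a conjunction of negated instances of AC2, the first claim follows if they agree on AC2 whenever $\varphi$ is simple and mentions no variable of $\vec X$.

Suppose, then, that an $\vec X$-test $I$ falsifies $\varphi$ in one model, giving $L$ the value $\ell$. Unless $I=(A\gets0,B\gets0)$, the last row of the table is not used, and $I$ falsifies $\varphi$ in the other model too. If $I=(A\gets0,B\gets0)$, then $\vec X=\{A,B\}$, because variables can be frozen only at $1$. So $\varphi$ mentions only $L$. The $\vec X$-test $(A\gets1,B\gets\ell)$ gives $L$ the value $\ell$ in both models, and hence falsifies $\varphi$ in both. This proves the first claim.

For the second claim, take the non-circular formulae
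\[
\chi:=(B=1)\causes(L=0),
\qquad
\psi:=(A=1)\causes(L=1\vee\chi).
\]
We evaluate both by one observation. Let $N$ be a model on $A,B,L$ in which the switches have constant equations, and let $S$ be a switch with value $1$. If $\eta$ is true in $N_I$ for every intervention $I$ that leaves the value of $L$ unchanged, then
\begin{equation}\label{eq:flip}
N\vDash(S=1)\causes\eta
\quad\text{iff}\quad
N_{S\gets0}\vDash\neg\eta. \tag{$*$}
\end{equation}
Indeed, AC1 and AC3 hold, since neither the empty intervention nor any other $\varnothing$-test changes $L$. As for AC2, an $\{S\}$-test that falsifies $\eta$ must change $L$, so it sets $S$ to $0$ and does not freeze $L$. Freezing the other switch leaves its equation as it was, so the resulting model is $N_{S\gets0}$. Conversely, $S\gets0$ is itself an $\{S\}$-test.

Now let $M$ be either $\Mand$ or $\Meq$. We have $L=1$ in $M$ and $L=0$ in $M_{A\gets0}$, so \eqref{eq:flip} applies to $\psi$ in $M$ and to $\chi$ in $M_{A\gets0}$. Therefore
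\[
M\vDash\psi
\quad\text{iff}\quad
M_{A\gets0}\vDash\neg\chi
\quad\text{iff}\quad
M_{A\gets0,\,B\gets0}\vDash L=0.
\]
By the last row of the table, this holds for $\Mand$ and fails for $\Meq$.
\end{proof}

\begin{remark}
The right-hand side of \eqref{eq:flip} is the familiar but-for test. \citet[Proposition~2.2]{Hal15} observes that a but-for cause of an atom is an actual cause of it. We proved \eqref{eq:flip} directly because we need both directions, for an effect that contains a causal statement. \done
\end{remark}

\section{Frozen variables in nested statements}
\label{sec:frozen}

The proof is complete, but it remains to explain why we changed the distinguishing formula. \citet{SH21} use $\psi_0:=(A=1)\causes\eta_0$, where
\[
\eta_0:=\bigl((B=1)\causes(L=1)\bigr)\vee\bigl((B=1)\causes(L=0)\bigr).
\]
They correctly observe that $\eta_0$ is true in both models, and that $A\gets0$ falsifies it in $\Mand$ but not in $\Meq$. However, Definition~\ref{def:cause} also permits tests that freeze the lamp.

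\begin{example}
Let $M$ be either model, and consider any test that freezes $L$ at $1$. In the resulting model, the first disjunct of $\eta_0$ fails AC2, since no $\{B\}$-test can change $L$. The second disjunct fails AC1. So every such test falsifies $\eta_0$.

In particular, the $\varnothing$-test $L\gets1$ does so. Hence $\psi_0$ violates AC3 and is false in both models. Ignoring the empty subset in AC3 would not help: the $\{A\}$-test $(A\gets0,L\gets1)$ would then make $\psi_0$ true in both. \done
\end{example}

Freezing alone cannot affect a simple formula, because it preserves all values. It does alter the equations, and so it can destroy a causal relationship. Our $\psi$ is obtained from $\psi_0$ by weakening the disjunct $(B=1)\causes(L=1)$ to $L=1$, which survives freezing. The theorem thus stands with no change to its statement, its models or the definition of causality.

\section{Conclusions}

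We have proved both halves of the theorem of Soloviev and Halpern by following the one row in which the two lamp equations differ. Without nesting, a statement reaches that row only by naming both switches in its cause. Non-circularity then confines its effect to the lamp, whose values can both be produced using other rows. A nested statement can move the switches one at a time, and so read the row.

The correction in Section~\ref{sec:frozen} also bears on security properties written as ``$A$ causes $B$ to cause $C$''. Under the modified HP definition, freezing $C$ removes the inner causal relationship whatever $A$ does. Such specifications need to allow for this, either through their choice of effect, as here, or by restricting what may be frozen.

\appendix
\section*{Appendix: Other readings of the definition}

Soloviev and Halpern describe $\vec x\,'$ in AC2 as ``alternative'' values. Following \citet{Hal15}, we have allowed any values. One could instead require that $\vec x\,'$ differ from $\vec x$ in some coordinate, or in every coordinate. One could also restrict AC3 to nonempty subsets. We check that Theorem~\ref{thm:main} holds on all of these readings.

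Fix a model $N$ and a formula $\eta$ that no $\varnothing$-test falsifies in $N$. For an intervention $I$, let $D(I)$ be the set of variables to which $I$ assigns a value different from their value in $N$. Let $\mathcal D$ consist of the sets $D(I)$ for which $I$ falsifies $\eta$; by assumption, these are nonempty. On every reading, each member of $\mathcal D$ satisfies AC2, since $I$ is a $D(I)$-test that changes every variable of $D(I)$. Conversely, each set satisfying AC2 contains a member of $\mathcal D$, since an $\vec X$-test $I$ has $D(I)\subseteq\vec X$. So on every reading, the sets satisfying AC2 and AC3 are exactly the minimal members of $\mathcal D$.

A simple effect either is false, so that AC1 fails, or meets the assumption on $\eta$. Hence the readings agree on $\LC_1$ in every model, and in particular on $L=1\vee\chi$. This last formula meets the assumption in both $\Mand$ and $\Meq$, so the readings also agree on $\psi$ in these two models.

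\end{document}
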